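# Approximation Schemes for Relay Sleep Modes under Correlated Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

Abstract—**We study which decode-and-forward relay nodes (RNs) should stay awake over a long period, so as to minimize circuit energy plus expected transmission energy. Wu, Shroff and Niu related this problem to set cover and proposed heuristics. We ask whether set cover remains an obstacle under spatially correlated Rayleigh fading, where the two hops are independent complex Gaussian vectors. For arbitrary covariance matrices and fixed $\delta>0$, we construct a list of active sets in randomized polynomial time. Every active set is matched by a listed one within a factor $1+\delta$ in circuit energy and, in all but a fraction $\delta$ of the frames, in transmission energy. This gives a randomized polynomial-time approximation scheme in two cases: with no outage, when the pairwise correlation coefficients have modulus bounded away from one; and with a fixed positive outage probability, for all covariance matrices. The degree of the polynomial is very large. Unless NP = RP, the first case has no fully polynomial scheme. Under the same assumption, for outage probability at most 1/4 there is no approximation scheme if the links are only known to be individually Rayleigh and uncorrelated.**

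## I. Introduction

On short wireless links, the circuits of a node can use as much energy as its transmissions [2]. A relay network therefore faces a tradeoff. Each awake relay node (RN) adds selection diversity and beamforming gain [3], and each one draws circuit power. If waking up takes many frames, the awake RNs must be chosen from the channel statistics alone.

Wu, Shroff and Niu [1] formulated this choice as energy minimization with slow mode transition (EM-SMT). They showed that it is NP-hard even with single relay selection, by a reduction from set cover. They also showed that the objective is supermodular when the source energy does not depend on the active set. For the general case they replaced each channel gain by its mean, and they tested this heuristic on Rayleigh channels.

Mean gains carry no information about diversity. When RNs are close together, as in the clustered deployments of [1], their channels can be correlated, and a good active set should contain RNs that fade at different times. This resembles a covering problem, and an arbitrary covariance matrix seems to leave ample room to encode one. In this paper we ask whether correlated Rayleigh fading can actually make EM-SMT hard to approximate.

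Energy optimization for relaying with spatial correlation is studied in [4], but we know of no approximation guarantee for EM-SMT under Rayleigh fading, even with independent links. The closest algorithmic results assume independent variables. They include a bicriteria algorithm for the expected minimum [5] and approximation schemes for expected maxima and top-$k$ sums [6]–[8]. The closest structural results [9], [10] approximate a Gaussian supremum by the maximum of a constant number of its coordinates, each shifted by a constant. The shifts cannot be dropped [9], and they do not correspond to RNs. Those results also involve no circuit costs, beamforming or channel inversion.

We obtain three results for two independent Gaussian hops. First, for all covariance matrices, a polynomial number of active sets suffices to imitate every active set, frame by frame, to any fixed accuracy. Second, EM-SMT has a randomized polynomial-time approximation scheme if the pairwise correlations are bounded away from one, or if a fixed fraction of frames may be dropped. Third, we prove two hardness results. With no outage, the running time cannot be made polynomial in the inverse of the error. Moreover, joint Gaussianity cannot be replaced by Rayleigh marginals. These results classify the complexity of the problem, and the algorithm is not meant for practical use.

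Section II gives the model and the main result. Section III constructs the list of active sets, and Section IV uses it to minimize energy. Section V states the hardness results, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Channel model

A source reaches a destination through the RNs $\mathcal M=\{1,\dots,M\}$, where $M\ge2$. There is no direct link. We absorb the rate and noise constants of [1] into the channel gains. The first-hop and second-hop gains are independent circularly symmetric vectors
$$g\sim\mathcal{CN}(0,\Sigma_g),\qquad h\sim\mathcal{CN}(0,\Sigma_h).$$
The matrices may be singular. Their diagonal entries $\alpha_i=\mathbb E|g_i|^2$ and $\beta_i=\mathbb E|h_i|^2$ are arbitrary positive numbers. Let $\rho$ be the largest modulus of a correlation coefficient between two different links of the same hop.

### B. Energy consumption model

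An active RN $i$ uses circuit energy $c_i>0$ per frame, and $c(\mathcal A)=\sum_{i\in\mathcal A}c_i$. In each frame, the best cooperation set inside the active set $\mathcal A$ decodes and beamforms. As in [1], the transmission energy is
$$F(\mathcal A)=\min_{\emptyset\ne\mathcal C\subseteq\mathcal A}\Big(\max_{i\in\mathcal C}\frac1{|g_i|^2}+\frac1{\sum_{i\in\mathcal C}|h_i|^2}\Big),$$
with $F(\emptyset)=\infty$.

We also allow the most expensive fraction $p\in[0,1)$ of the frames to be dropped, as in truncated channel inversion [11]. Let $f_{\mathcal A}$ be the quantile function of $F(\mathcal A)$. The problem is to minimize
$$T_p(\mathcal A)=c(\mathcal A)+S_p(\mathcal A),\qquad S_p(\mathcal A)=\int_0^{1-p}f_{\mathcal A}(u)\,du \tag{1}$$
over $\mathcal A\subseteq\mathcal M$. Since $S_0(\mathcal A)=\mathbb EF(\mathcal A)$, the case $p=0$ is exactly EM-SMT [1, Eq. (14)].

The mean-gain heuristic can lose an unbounded factor. Take $\Sigma_g=I$, $\Sigma_h=M^2I$ and $c_i=M^{-2}$. The heuristic keeps two RNs awake and uses energy $\Omega(1)$, whereas keeping all RNs awake uses $O(1/\log M)$.

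We count an arithmetic operation or a Gaussian sample as one step. Our main result is the following.

**Proposition 1.** *Fix $\epsilon>0$, and consider either of these cases:*

*(a) $p\in(0,1)$ is fixed, and $\Sigma_g,\Sigma_h$ are arbitrary;*

*(b) $p=0$, and $\rho\le\rho_0$ for a fixed $\rho_0<1$.*

*There is a randomized algorithm, with running time polynomial in $M$, that with probability at least $1-2^{-M}$ returns a set $\mathcal A$ satisfying $T_p(\mathcal A)\le(1+\epsilon)\min T_p$.*

All sample estimates below are justified by Hoeffding's inequality, or by the Dvoretzky–Kiefer–Wolfowitz inequality in the case of distribution functions. Polynomially many samples make them all valid simultaneously with probability $1-2^{-M}$. We assume this event throughout. All other probabilities refer to a fresh frame.

## III. Candidate Active Sets

### A. Problem analysis

Define the *gain profile*
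$$W_{\mathcal A}(s)=\sum_{i\in\mathcal A}|h_i|^2\,\mathbf 1\{|g_i|\ge s\}.$$
It is the beamforming gain available when the source spends energy $s^{-2}$. Therefore
$$F(\mathcal A)=\min_{s>0}\big(s^{-2}+1/W_{\mathcal A}(s)\big). \tag{2}$$

Let $\Gamma(\mathcal A)=1/F(\mathcal A)$. This set function is monotone. It is also subadditive, because $s^2W/(s^2+W)$ is increasing and concave in $W$ and vanishes at $W=0$.

Let the *median* $m(\mathcal A)$ be the largest $y$ with $\Pr\{\Gamma(\mathcal A)\ge y\}\ge1/2$. The variable $X_i=\min\{|g_i|^2,|h_i|^2\}$ is exponential with mean $\mu_i=(1/\alpha_i+1/\beta_i)^{-1}$, and $X_i/2\le\Gamma(\{i\})\le X_i$. Hence $m(\{i\})\le\mu_i$. For nonempty $\mathcal A$, subadditivity and Markov's inequality give
$$\tfrac13\max_{i\in\mathcal A}\mu_i\le m(\mathcal A)\le2\sum_{i\in\mathcal A}\mu_i,\qquad S_0(\mathcal A)\ge\frac1{2m(\mathcal A)}. \tag{3}$$

In most frames, the median determines the gain up to a constant factor.

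**Proposition 2.** *For each $\delta\in(0,1)$ there is $L(\delta)\ge1$, depending only on $\delta$, such that every $\mathcal A$ satisfies*
$$\Pr\{m(\mathcal A)/L(\delta)\le\Gamma(\mathcal A)\le L(\delta)\,m(\mathcal A)\}\ge1-\delta.$$

Appendix A contains the proof. After rescaling, it is therefore enough to reproduce the gain profile of an unknown set over a bounded range.

### B. Greedy search and pruning

Let $1/\eta\ge4$ be an integer. Let $\mathcal G=\{\eta,2\eta,\dots,1/\eta\}$, a grid of $\eta^{-2}$ levels. With $\Phi$ the standard normal distribution function, set
$$B=4\eta^{-5},\qquad \lambda=2\eta^{-3},\qquad r=\frac{\eta}{\sqrt B},\qquad \zeta=\frac{\eta^4}{2B\lambda},\qquad \nu=\frac{2\lambda}{\Phi(r^{-1}\ln\zeta)}.$$

Give RN $i$ the weight $w_i=\min\{1,\beta_i/B\}$. Let $a_i=|g_i|$ if $\alpha_i\le B$, and $a_i=\infty$ otherwise. For a set $\mathcal H$, define
$$V_{\mathcal H}(s)=\sum_{i\in\mathcal H}w_i\mathbf 1\{a_i\ge s\},\qquad q_i(\mathcal H,s)=\Pr\{a_i\ge s,\ V_{\mathcal H}(s)<1\}.$$
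When $V_{\mathcal H}(s)\ge1$, the set $\mathcal H$ almost always has enough beamforming gain at level $s$. Thus $q_i$ measures how often RN $i$ could help.

The algorithm builds a cheap set $\mathcal H$ greedily, in the manner of submodular covering [12]. It then discards every other RN with $w_i/c_i>\nu$. This ratio is a capped, averaged form of the selection index of [1], so the discarded RNs are those that look most efficient.

To see why this is safe, note that the greedy step rejects an efficient RN only if $q_i$ is small. Gaussian isoperimetry shows that a slight increase of source energy then shrinks this probability by a further large factor. After that increase, the discarded RNs are negligible even in total.

### C. Relaxation and rounding

The remaining RNs have bounded weight per unit of circuit energy. We match their joint contribution in mean square. The method is Maurey's sampling argument [13], combined with enumeration and convex programming as in [14].

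Let $b_i=\min\{|h_i|^2,1/\eta\}$, and define the random vectors
$$Y_i=\Big(c_i,\ \big(b_i\mathbf 1\{|g_i|\ge s+\eta\}\big)_{s\in\mathcal G}\Big),\qquad Y_{\mathcal Q}=\sum_{i\in\mathcal Q}Y_i .$$
Set $\sigma=2B\nu/\eta$, $\gamma=\eta^2/4$ and $k=\lceil\sigma^2/\gamma^2\rceil$.

Draw enough frames that all empirical probabilities $\hat q_i(\mathcal H,s)$ have error at most $\eta/M$, and all empirical means of $\langle Y_i,Y_j\rangle$ have error at most $\eta^3/(2M^2)$. There are only $2^M$ choices of $\mathcal H$, so polynomially many frames suffice. Write $\|Y\|^2$ for the empirical mean of $|Y|^2$.

**Algorithm 1: Candidate Generation** (input: $\mathcal N\subseteq\mathcal M$ and $\eta$)

1. Set $\mathcal H=\{i\in\mathcal N:c_i\le\eta/M\}$.
2. While some $i\in\mathcal N\setminus\mathcal H$ and $s\in\mathcal G$ satisfy $w_i\hat q_i(\mathcal H,s)>\lambda c_i$, add $i$ to $\mathcal H$.
3. Set $\mathcal P=\{i\in\mathcal N\setminus\mathcal H:w_i\le\nu c_i\}$ and $\mathcal P'=\{i\in\mathcal P:c_i\le1/k\}$.
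4. For each $\mathcal Q_0\subseteq\mathcal P\setminus\mathcal P'$ of size at most $k$, and each average $v$ of $k$ vectors from $\{0\}\cup\{Y_i/c_i:i\in\mathcal P'\}$ (repetitions allowed):
   - Minimize $\|\sum_i\chi_iY_i-v\|$, to additive error $\gamma$, over $\chi\in[0,1]^{\mathcal P'}$ with $\sum_i\chi_ic_i\le1$.
   - Round $\chi$ to a set $\mathcal Q_1\subseteq\mathcal P'$ with $\|Y_{\mathcal Q_1}-\sum_i\chi_iY_i\|\le\gamma$.
   - Output $\mathcal H\cup\mathcal Q_0\cup\mathcal Q_1$.

**Proposition 3.** *For fixed $\eta$, Algorithm 1 runs in polynomial time. For every $\mathcal A^*\subseteq\mathcal N$ with $c(\mathcal A^*)\le1$, it outputs a set $\mathcal A$ with $c(\mathcal A)\le c(\mathcal A^*)+3\eta$ such that, with probability at least $1-3\eta$,*
$$W_{\mathcal A}(u-3\eta)\ge\min\{W_{\mathcal A^*}(u),1/\eta\}-2\eta\quad\text{for all }u\in[3\eta,1/\eta]. \tag{4}$$

Appendix B contains the proof. The number of outputs is at most $(M+1)^{2k}$, and $k$ is exponential in a power of $1/\eta$.

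### D. A frame-by-frame guarantee

Say that $\mathcal A$ *$\delta$-dominates* $\mathcal A^*$ if
$$\Pr\{F(\mathcal A)\le(1+\delta)F(\mathcal A^*)\}\ge1-\delta.$$
For $\delta\le1/4$, Proposition 2 shows that $\delta$-domination implies
$$m(\mathcal A)\ge m(\mathcal A^*)/L_0,\qquad L_0=2L(1/4). \tag{5}$$

A *cut* is a partition $(\mathcal M_1,\mathcal M_2)$ of $\mathcal M$ in which $\mathcal M_1$ is a single RN or an initial segment $\{1,\dots,i\}$. Cuts will let us preserve two separate sources of diversity.

**Proposition 4.** *Fix $\delta\in(0,1/4]$. For arbitrary $\Sigma_g,\Sigma_h$, a list $\mathcal L$ with the following property can be computed in randomized polynomial time. For every nonempty $\mathcal A^*$ and every cut, some $\mathcal A\in\mathcal L$ satisfies:*

*(a) $c(\mathcal A)\le(1+\delta)c(\mathcal A^*)$, and $\mathcal A$ $\delta$-dominates $\mathcal A^*$;*

*(b) $\mathcal A\cap\mathcal M_l$ $\delta$-dominates $\mathcal A^*\cap\mathcal M_l$ for each $l$ with $m(\mathcal A^*\cap\mathcal M_l)\ge\delta\,m(\mathcal A^*)$.*

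*Proof:* Enumerate a cut, a budget $C$ of the form $2^jc_i$, and a scale $y$ of the form $2^{j'}\mu_{i'}/3$, where $0\le j,j'\le\log_2(6M)$. Divide the costs by $C$ and the gains $g,h$ by $\sqrt y$. Run Algorithm 1 on $\mathcal M_1$ and on $\mathcal M_2$, and list all unions of one output from each run.

Rescaling does not affect the claims. By (3), some choice gives $1/2\le c(\mathcal A^*)\le1$ and $1\le m(\mathcal A^*)\le2$. Let $\mathcal A$ be the union of the two sets supplied by Proposition 3 for $\mathcal A^*\cap\mathcal M_1$ and $\mathcal A^*\cap\mathcal M_2$. Then $c(\mathcal A)\le(1+12\eta)c(\mathcal A^*)$.

Profiles add over disjoint sets. So with probability at least $1-6\eta$, inequality (4), with $4\eta$ in place of $2\eta$, holds for the pair $(\mathcal A\cap\mathcal N,\mathcal A^*\cap\mathcal N)$ for each $\mathcal N\in\{\mathcal M,\mathcal M_1,\mathcal M_2\}$.

Fix such an $\mathcal N$ with $m(\mathcal A^*\cap\mathcal N)\ge\delta$, and put $F^*=F(\mathcal A^*\cap\mathcal N)$. If $\eta$ is small in terms of $\delta$, Proposition 2 gives $\sqrt\eta\le F^*\le1/\sqrt\eta$ with probability at least $1-\delta/2$.

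Suppose both events occur. Let $s$ attain (2) for $F^*$, and put $u=\min\{s,1/\eta\}$ and $w=\min\{W_{\mathcal A^*\cap\mathcal N}(s),1/\eta\}$. Then $u^2\ge\sqrt\eta$ and $w\ge\sqrt\eta$, so
$$F(\mathcal A\cap\mathcal N)\le\frac1{(u-3\eta)^2}+\frac1{w-4\eta}\le(1+O(\sqrt\eta))(F^*+2\eta)\le(1+O(\sqrt\eta))F^*.$$
A sufficiently small $\eta$ gives both claims. ■

## IV. Energy Minimization

The algorithm of Proposition 1 examines the sets in $\mathcal L$ and those obtained from them by adding one RN. It estimates $T_p$ for each and returns the best. We must show that one candidate is nearly optimal and that the estimates are accurate. It suffices to obtain the ratio $1+O(\epsilon)$ for small $\epsilon$.

### A. Positive outage probability

*Proof of Proposition 1(a):* Let $L=L(\min\{p,1-p\}/4)$. For nonempty $\mathcal A$, Proposition 2 gives $f_{\mathcal A}(1-p/2)\le L/m(\mathcal A)$, and $f_{\mathcal A}(u)\ge1/(Lm(\mathcal A))$ for $u\ge(1-p)/2$. Hence
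$$f_{\mathcal A}(1-p/2)\le K_pS_p(\mathcal A),\qquad K_p=2L^2/(1-p). \tag{6}$$

Let $\mathcal A^*$ be optimal and let $\delta\le p/2$. The set $\mathcal A$ of Proposition 4 satisfies $f_{\mathcal A}(u)\le(1+\delta)f_{\mathcal A^*}(u+\delta)$. Integrating and using (6),
$$S_p(\mathcal A)\le(1+\delta)(1+K_p\delta)S_p(\mathcal A^*).$$

For each candidate, estimate the distribution function of $F$ uniformly to within $\delta$. This shifts the argument of the quantile function by at most $\delta$. By (6), the resulting estimate of $S_p$ has relative error at most $K_p\delta$. Now take $\delta\le\epsilon/K_p$. ■

### B. No outage

When $p=0$, rare deep fades can account for most of the energy. A single RN has infinite expected energy, as noted in [1]. Domination in most frames is therefore not enough.

The next result shows that there are only two regimes. Either the active set splits into two comparable parts and deep fades contribute little, or one RN dominates and the energy has an explicit asymptotic form. Write $\|F\|_{3/2}=(\mathbb EF^{3/2})^{2/3}$.

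**Proposition 5.** *Assume $\rho\le\rho_0<1$.*

*(a) There is an absolute constant $L_1$ with the following property. For every $\Lambda\ge1$ and nonempty $\mathcal A$, either some $i\in\mathcal A$ has $m(\mathcal A\setminus i)\le\mu_i/\Lambda$, or some cut has $m(\mathcal A\cap\mathcal M_l)\ge m(\mathcal A)/(L_1\Lambda)$ for $l=1,2$.*

*(b) If $\mathcal A$ contains two disjoint sets with medians at least $y>0$, then $\|F(\mathcal A)\|_{3/2}\le K/y$, where $K$ depends only on $\rho_0$.*

*(c) For each $\epsilon>0$ there is $\Lambda_0(\epsilon,\rho_0)$ such that, for all $\Lambda\ge\Lambda_0$ and $i\notin\mathcal R$,*
$$m(\mathcal R)\ge\mu_i/\Lambda\ \Longrightarrow\ S_0(\mathcal R\cup i)\le(1+\epsilon)\mu_i^{-1}\ln\Lambda,$$
$$m(\mathcal R)\le\mu_i/\Lambda\ \Longrightarrow\ S_0(\mathcal R\cup i)\ge(1-\epsilon)\mu_i^{-1}\ln\Lambda.$$

Appendix A contains the proof. Part (c) says that, to first order, the backups of a dominant RN matter only through the logarithm of their median gain.

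*Proof of Proposition 1(b):* The optimum is finite by Proposition 5(b), so an optimal set $\mathcal A^*$ has at least two RNs. Choose $\Lambda_1\ge\Lambda_0$ with $\ln L_0\le\epsilon\ln\Lambda_1$. Apply Proposition 5(a) to $\mathcal A^*$ with $\Lambda=\Lambda_1$.

*Case 1: one RN dominates.* Here $\mathcal R^*=\mathcal A^*\setminus i$ satisfies $\Lambda^*:=\mu_i/m(\mathcal R^*)\ge\Lambda_1$. Apply Proposition 4 to $\mathcal R^*$ with the cut $\mathcal M_1=\{i\}$, and let $\mathcal A$ be the resulting set. Then $c(\mathcal A\cup i)\le(1+\delta)c(\mathcal A^*)$. By (5), $m(\mathcal A\setminus i)\ge\mu_i/(L_0\Lambda^*)$. Proposition 5(c) gives
$$S_0(\mathcal A\cup i)\le(1+\epsilon)\frac{\ln(L_0\Lambda^*)}{\mu_i}\le\frac{(1+\epsilon)^2}{1-\epsilon}S_0(\mathcal A^*).$$

*Case 2: there is a balanced cut.* Apply Proposition 4 to $\mathcal A^*$ with this cut and $\delta\le1/(L_1\Lambda_1)$. By (5), both parts of the resulting set $\mathcal A$ have median at least $m(\mathcal A^*)/(L_0L_1\Lambda_1)$. Proposition 5(b) and (3) give $\|F(\mathcal A)\|_{3/2}\le K'S_0(\mathcal A^*)$, where $K'$ depends only on $\epsilon$ and $\rho_0$. Hölder's inequality, applied to the frames where domination fails, yields
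$$S_0(\mathcal A)\le(1+\delta+K'\delta^{1/3})S_0(\mathcal A^*).$$

In both cases a small constant $\delta$ gives a candidate within a factor $1+O(\epsilon)$ of the optimum.

It remains to estimate $S_0(\mathcal A)$ for any candidate with $|\mathcal A|\ge2$. By Proposition 2, sample medians $\hat m$ estimate $m(\mathcal A)$ and every $m(\mathcal A\setminus i)$ within a factor $L_0$. If $\mu_i/\hat m(\mathcal A\setminus i)\ge L_0\Lambda_1$ for some $i\in\mathcal A$, use the estimate $\mu_i^{-1}\ln(\mu_i/\hat m(\mathcal A\setminus i))$. Its relative error is $O(\epsilon)$ by Proposition 5(c).

Otherwise, parts (a) and (b) bound $m(\mathcal A)\|F(\mathcal A)\|_{3/2}$ by a constant depending on $\epsilon$ and $\rho_0$. We have $\mathbb E(F-\tau)^+\le\mathbb EF^{3/2}/\sqrt\tau$. So truncating $F(\mathcal A)$ at a large constant multiple of $1/\hat m(\mathcal A)$ changes its mean by at most $\epsilon/m(\mathcal A)$. A sample average estimates the truncated mean to the same accuracy. By (3), the relative error is again $O(\epsilon)$. ■

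## V. Limits of Approximation

**Proposition 6.** *Unless NP = RP, the following hold.*

*(a) For $p=0$ and $\rho\le1/2$, no randomized algorithm achieves the ratio $1+\epsilon$ in time polynomial in the input length and $1/\epsilon$.*

*(b) Fix $p\in[0,1/4]$. Let $g$ have an explicitly given joint law whose coordinates are uncorrelated and individually $\mathcal{CN}(0,1)$, but not necessarily jointly Gaussian. Then no randomized polynomial-time algorithm approximates (1) within $1.09$, even if $h$ is independent of $g$ and has i.i.d. Gaussian coordinates.*

Appendix C contains the proof. The channels in part (b) have the same marginals and the same covariance as i.i.d. Rayleigh fading. Thus the covering difficulty found in [1] can reside entirely in dependence that a covariance matrix does not record.

## VI. Conclusion

For two independent Gaussian hops, a polynomial list of active sets imitates all active sets to any fixed accuracy. This gives a randomized approximation scheme for slow mode transition when the pairwise correlations are bounded away from one, or when the outage probability is a positive constant. We have not settled the case of no outage with correlations arbitrarily close to one. It also remains open whether the degree of the running time can be made independent of $\epsilon$.

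## Appendix A: Proofs of Propositions 2 and 5

*Two small-ball bounds.* A complex Gaussian $Z$ with mean $z_0$ and positive variance satisfies
$$\Pr\{|Z|^2<\theta|z_0|^2\}\le4\theta. \tag{7}$$
This is trivial for $\theta>1/4$. Otherwise $|Z-z_0|\ge|z_0|/2$ on the disc in question. The probability is then at most $\theta ue^{-u/4}\le4\theta$, where $u=|z_0|^2/\operatorname{Var}Z$.

Now take two jointly Gaussian variables whose correlation has modulus at most $\rho_0$. Let $\Sigma$ be their covariance matrix and $D$ its diagonal part. Then $\Sigma\preceq2D$ and $\det\Sigma\ge(1-\rho_0^2)\det D$. Their density is therefore at most $4/(1-\rho_0^2)$ times that of independent variables with the same means and doubled variances. Hence the bounds (7) for the two variables multiply, up to this factor.

*Comparison with one summand.* For $n\ge2$, write $z=(g,h)$ as $n^{-1/2}(z^1+\dots+z^n)$, where the $z^j$ are independent copies of $z$. Let $\Gamma^j$ denote $\Gamma$ evaluated at $z^j$. We claim that
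$$\Pr\{\Gamma(\mathcal A)<x\mid z^1\}\le\frac{32nx}{\Gamma^1(\mathcal A)}. \tag{8}$$
If $\rho\le\rho_0<1$ and $\mathcal A_1,\mathcal A_2$ are disjoint, we also claim that
$$\Pr\{\Gamma(\mathcal A_1)<x,\ \Gamma(\mathcal A_2)<x\mid z^1\}\le\frac4{1-\rho_0^2}\prod_{l=1}^2\frac{32nx}{\Gamma^1(\mathcal A_l)}. \tag{9}$$

To prove (8), let $\mathcal C$ be an optimal cooperation set at $z^1$, and put $\theta=2x/\Gamma^1(\mathcal A)$. Say that $i\in\mathcal C$ *fails* if $|g_i|^2<\theta|g_i^1|^2$ or $|h_i|^2<\theta|h_i^1|^2$. Given $z^1$, the vector $z$ is Gaussian with mean $z^1/\sqrt n$ and unchanged correlation coefficients. By (7), each RN fails with probability at most $8n\theta$.

Suppose the failing RNs carry at most half of $\sum_{i\in\mathcal C}|h_i^1|^2$. Then the others show that $\Gamma(\mathcal A)\ge\theta\Gamma^1(\mathcal A)/2=x$. Markov's inequality for the failing fraction gives (8).

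For (9), define $\theta_1,\theta_2$ and the two cooperation sets in the same way. One RN from each set fail together with probability at most $\frac4{1-\rho_0^2}(8n\theta_1)(8n\theta_2)$. On the event in (9), the product of the two failing fractions exceeds $1/4$. Markov's inequality gives (9).

*Proof of Proposition 2:* The empty set is trivial, so let $m=m(\mathcal A)>0$. If $\Pr\{\Gamma(\mathcal A)\ge y\}\ge\pi$, then applying (8) to each of the $n$ copies gives
$$\Pr\{\Gamma(\mathcal A)<x\}\le(1-\pi)^n+32n^2x/y. \tag{10}$$

For the lower tail, take $y=m$, $\pi=1/2$ and $x=m/L$. Choosing first $n$ and then $L$ large makes (10) at most $\delta/2$.

For the upper tail, choose $n$ with $(1-\delta/2)^n\le1/4$, and let $L\ge256n^2$. If $\Pr\{\Gamma(\mathcal A)\ge Lm\}\ge\delta/2$, then (10) gives $\Pr\{\Gamma(\mathcal A)<2m\}\le1/2$. This contradicts the maximality of $m$. ■

*Proof of Proposition 5:* (a) Let $L_1=3L(1/10)$. By subadditivity and Proposition 2, the median of a union of three sets is at most $L_1$ times the largest of their medians.

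Let $i$ be the first index with $m(\mathcal A\cap\{1,\dots,i\})\ge m(\mathcal A)/L_1$. Then $i\in\mathcal A$, and the part of $\mathcal A$ before $i$ has median less than $m(\mathcal A)/L_1$. So either the part after $i$ or the set $\{i\}$ has median at least $m(\mathcal A)/L_1$.

In the first case, take $\mathcal M_1=\{1,\dots,i\}$. In the second case, $\mu_i\ge m(\mathcal A)/L_1$. Then either $m(\mathcal A\setminus i)\le\mu_i/\Lambda$, or the cut $\mathcal M_1=\{i\}$ works.

(b) Let $\mathcal A_1,\mathcal A_2$ be disjoint and nonempty. With probability at least $1/2$, a given copy $z^j$ has $\Gamma^j(\mathcal A_l)\ge m(\mathcal A_l)/L(1/4)$ for both $l$. Apply (9) to each copy, with $x=1/t$ and $n=\lceil2\log_2t\rceil$. For $t\ge2$ this gives
$$\Pr\{F(\mathcal A_1\cup\mathcal A_2)>t\}\le\frac1{t^2}+\frac{K_0\ln^3t}{t^2\,m(\mathcal A_1)\,m(\mathcal A_2)}, \tag{11}$$
where $K_0$ depends only on $\rho_0$. Rescale so that $y=1$, and integrate (11) against $\frac32\sqrt t\,dt$.

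(c) Rescale so that $\mu_i=1$, that is, $1/\alpha_i+1/\beta_i=1$.

For the upper bound, note that $\Pr\{|g_i|^{-2}>t\}\le1/(\alpha_it)$, and similarly for $h_i$. So for $\tau\ge1$,
$$\mathbb E\min\{F(\mathcal R\cup i),\tau\}\le\mathbb E\min\{|g_i|^{-2},\tau\}+\mathbb E\min\{|h_i|^{-2},\tau\}\le2+\ln\tau.$$
Take $\tau=\Lambda\ln^3\Lambda$. Since $m(\{i\})\ge1/3$ and $m(\mathcal R)\ge1/\Lambda$, the integral of (11) over $t\ge\tau$ is bounded by a constant depending on $\rho_0$. Thus $S_0(\mathcal R\cup i)\le\ln\Lambda+3\ln\ln\Lambda+O(1)$.

For the lower bound, we show that $\mathcal R$ is rarely strong when RN $i$ fades. Take $n=2$, and let $\mathcal E$ be the event that $X_i<x$ at $z^1$. Given $z$, the variables $g_i^1$ and $h_i^1$ are Gaussian with variances $\alpha_i/2$ and $\beta_i/2$. Bounding their densities gives $\Pr\{\mathcal E\mid z\}\le2x$.

By (8), whenever $\Gamma^1(\mathcal R)\ge y$, we have $\Gamma(\mathcal R)\ge y/128$ with conditional probability at least $1/2$ given $z^1$. Therefore
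$$\Pr\{\mathcal E,\ \Gamma^1(\mathcal R)\ge y\}\le2\Pr\{\mathcal E,\ \Gamma(\mathcal R)\ge y/128\}\le4x\Pr\{\Gamma(\mathcal R)\ge y/128\}.$$
Fix a small $\delta>0$ and put $y=256L(\delta)/\Lambda$. By Proposition 2, the right side is at most $4\delta x$.

For $1/\delta\le t\le\delta/y$, let $x=(1-\delta)/t$. By subadditivity, $X_i<x$ and $\Gamma(\mathcal R)<y$ together imply $F(\mathcal R\cup i)>t$. Since $z^1$ has the same law as $z$,
$$\Pr\{F(\mathcal R\cup i)>t\}\ge1-e^{-x}-4\delta x\ge(1-6\delta)/t.$$
Integration gives
$$S_0(\mathcal R\cup i)\ge(1-6\delta)\ln\frac{\delta^2\Lambda}{256L(\delta)}.$$
Take $\delta=\epsilon/12$ and $\Lambda_0$ large. ■

## Appendix B: Proof of Proposition 3

*Step 1: the greedy set is cheap.* The initial set costs at most $\eta$. Consider the empirical mean of $\sum_{s\in\mathcal G}\min\{2,V_{\mathcal H}(s)\}$, which lies in $[0,2\eta^{-2}]$. Because $w_i\le1$, adding RN $i$ raises it by at least $w_i\hat q_i(\mathcal H,s)>\lambda c_i$. Hence the final set has $c(\mathcal H)\le2\eta$.

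Every $i\in\mathcal N\setminus\mathcal H$ has $c_i>\eta/M$. The stopping rule and the sample accuracy give
$$w_iq_i(\mathcal H,s)\le\lambda c_i+\eta/M\le2\lambda c_i\qquad(s\in\mathcal G). \tag{12}$$

*Step 2: large weight gives large gain.* We show that, for each $u\in[0,1/\eta]$,
$$\Pr\{V_{\mathcal H}(u)\ge1,\ W_{\mathcal H}(u)<1/\eta\}\le\eta^3. \tag{13}$$

Call an RN *bad* if $|g_i|<u$ or $|h_i|^2<\eta^4\beta_i$. Suppose a set $\mathcal I\subseteq\mathcal H$ has $\sum_{i\in\mathcal I}\beta_i\ge B/2$, and bad RNs carry at most half of this sum. Then $W_{\mathcal H}(u)\ge\eta^4B/4=1/\eta$.

If the RNs of $\mathcal H$ with $\alpha_i>B$ have total weight at least $1/2$, take them as $\mathcal I$. Each is bad with probability at most $1/(\eta^2B)+\eta^4\le\eta^3/2$. Markov's inequality gives (13).

Otherwise, condition on $g$ and take $\mathcal I=\{i\in\mathcal H:\alpha_i\le B,\ |g_i|\ge u\}$. When $V_{\mathcal H}(u)\ge1$, this set has weight at least $1/2$. Each member is bad with conditional probability at most $\eta^4$, and (13) follows in the same way.

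*Step 3: the discarded RNs are negligible.* We use the Gaussian isoperimetric inequality [15], [16]. It states that if a Borel set has standard Gaussian measure $\Phi(t)$, then its Euclidean $r$-neighborhood has measure at least $\Phi(t+r)$.

Write $g$ as a linear function of a standard Gaussian vector in $\mathbb R^{2M}$. Every finite $a_j$ is a $\sqrt B$-Lipschitz function of that vector, so it changes by at most $\eta$ over a distance $r$. For $s\in\mathcal G$, define
$$\mathcal E_{i,s}=\{a_i\ge s+\eta,\ V_{\mathcal H}(s-\eta)<1\}.$$
The $r$-neighborhood of this event lies inside $\{a_i\ge s,\ V_{\mathcal H}(s)<1\}$. Writing $q_i(\mathcal H,s)=\Phi(t)$, we obtain
$$\Pr\{\mathcal E_{i,s}\}\le\Phi(t-r)=\int_{-\infty}^te^{rx-r^2/2}\,d\Phi(x)\le e^{rt}q_i(\mathcal H,s).$$

Let $\mathcal D=\mathcal N\setminus(\mathcal H\cup\mathcal P)$. For $i\in\mathcal D$, inequality (12) gives $q_i(\mathcal H,s)<2\lambda/\nu=\Phi(r^{-1}\ln\zeta)$, so $e^{rt}\le\zeta$. Moreover, $b_i$ is independent of $g$, and $\mathbb Eb_i\le Bw_i$. Using (12) again,
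$$\mathbb E\sum_{i\in\mathcal A^*\cap\mathcal D}b_i\mathbf 1_{\mathcal E_{i,s}}\le2B\zeta\lambda\,c(\mathcal A^*)\le\eta^4.$$
This sum therefore exceeds $\eta$ with probability at most $\eta^3$.

*Step 4: the remaining RNs are matched.* We have $\mathbb Eb_i^2\le2B^2w_i^2$. For $i\in\mathcal P$, the sampling error in $\|Y_i\|^2$ is less than $c_i^2$. Hence
$$\|Y_i\|^2\le2c_i^2+2\eta^{-2}B^2\nu^2c_i^2\le\sigma^2c_i^2.$$

Rounding the coordinates of $\chi$ independently gives mean squared error at most $\sum_i\chi_i\|Y_i\|^2\le\sigma^2/k\le\gamma^2$. The method of conditional expectations therefore performs the rounding in Algorithm 1. The loop has at most $(M+1)^{2k}$ iterations, each solving one convex program, so the running time is polynomial.

Let $\mathcal Q^*=\mathcal A^*\cap\mathcal P$ and $\mathcal Q_1^*=\mathcal A^*\cap\mathcal P'$. The set $\mathcal Q_0=\mathcal Q^*\setminus\mathcal Q_1^*$ has at most $k$ members.

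Let $Z$ equal $Y_i/c_i$ with probability $c_i$ for each $i\in\mathcal Q_1^*$, and $0$ otherwise. Its mean is $Y_{\mathcal Q_1^*}$, and $\|Z\|\le\sigma$. The average of $k$ independent copies has mean squared error at most $\gamma^2$. So some enumerated $v$ is within $\gamma$ of $Y_{\mathcal Q_1^*}$.

The indicator of $\mathcal Q_1^*$ is feasible for the convex program. For this $v$, the computed point is therefore within $2\gamma$ of $v$. With $\mathcal Q=\mathcal Q_0\cup\mathcal Q_1$, we get
$$\|Y_{\mathcal Q}-Y_{\mathcal Q^*}\|\le4\gamma=\eta^2.$$
The first coordinate gives $c(\mathcal Q)\le c(\mathcal Q^*)+\eta^2$. By the sample accuracy,
$$\mathbb E|Y_{\mathcal Q}-Y_{\mathcal Q^*}|^2\le\eta^4+\eta^3/2\le\eta^3.$$
So with probability at least $1-\eta$, all coordinates of $Y_{\mathcal Q}$ and $Y_{\mathcal Q^*}$ differ by at most $\eta$.

*Step 5: conclusion.* The output $\mathcal A=\mathcal H\cup\mathcal Q$ has $c(\mathcal A)\le c(\mathcal A^*)+3\eta$. Exclude the exceptional events of Step 2 (at the levels $s-\eta$) and Step 3 for all $s\in\mathcal G$, and that of Step 4. Their total probability is at most $3\eta$.

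Fix $s\in\mathcal G$. If $V_{\mathcal H}(s-\eta)\ge1$, then $W_{\mathcal A}(s-\eta)\ge1/\eta$. Otherwise $|g_i|\ge s+\eta$ implies $\mathcal E_{i,s}$, and Steps 3 and 4 give
$$W_{\mathcal A}(s-\eta)\ge\sum_{i\in\mathcal A}b_i\mathbf 1\{|g_i|\ge s+\eta\}\ge\sum_{i\in\mathcal A^*}b_i\mathbf 1\{|g_i|\ge s+\eta\}-2\eta.$$
In both cases,
$$W_{\mathcal A}(s-\eta)\ge\min\{W_{\mathcal A^*}(s+\eta),1/\eta\}-2\eta.$$
Given $u\in[3\eta,1/\eta]$, choose $s\in\mathcal G$ with $s+\eta\le u<s+2\eta$. Profiles are nonincreasing, so (4) follows. ■

## Appendix C: Proof of Proposition 6

(a) We reduce from finding an independent set of size $k\ge3$ in a graph on $M$ vertices with adjacency matrix $J$. Set
$$\Sigma_h=I+J/M,\qquad\Sigma_g=M^{38}I,\qquad c_i=(k-1)^{-2}.$$
Then $\Sigma_h$ is positive definite and $\rho\le1/M$.

Let $\phi(j)=j/(k-1)^2+1/(j-1)$. We have $\phi(k)<2$, and
$$\phi(j)-\phi(k)=\frac{(j-k)^2}{(j-1)(k-1)^2}\ge M^{-3}\qquad(2\le j\le M,\ j\ne k).$$
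Let $\Sigma_{\mathcal A}$ be the principal submatrix of $\Sigma_h$ on $\mathcal A$. By Hadamard's inequality,
$$S_0(\mathcal A)\ge\mathbb E\frac1{\sum_{i\in\mathcal A}|h_i|^2}=\int_0^\infty\frac{ds}{\det(I+s\Sigma_{\mathcal A})}\ge\frac1{|\mathcal A|-1}.$$

If $|\mathcal A|=k$ and $\mathcal A$ contains an edge, Fischer's inequality bounds the determinant by $(1+s)^{k-2}((1+s)^2-s^2/M^2)$. The integral then exceeds $1/(k-1)$ by at least
$$M^{-2}\int_0^\infty s^2(1+s)^{-k-2}ds=\frac{2M^{-2}}{(k+1)k(k-1)}\ge2M^{-5}.$$
Thus $T_0(\mathcal A)\ge\phi(k)+2M^{-5}$ unless $\mathcal A$ is an independent set of size $k$.

Now let $\mathcal A$ be such a set. Except with probability at most $M^{-18}$, every $|g_i|^2$ is at least $M^{19}$. On that event, $F(\mathcal A)\le M^{-19}+1/\sum_{i\in\mathcal A}|h_i|^2$. Proposition 5(b) and Hölder's inequality bound the contribution of the other frames by $O(M^{-6})$. So $T_0(\mathcal A)\le\phi(k)+O(M^{-6})$.

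For large $M$, a $(1+M^{-6})$-approximation must therefore return an independent set of size $k$ whenever one exists.

(b) We use Feige's theorem [17], in the form recorded in [18, Sec. 4.2]. The input is a family of sets, each containing exactly a fraction $1/k$ of a universe. It is NP-hard to distinguish the case where $k$ of the sets partition the universe from the case where any $k$ sets cover at most a fraction $0.64$. We may assume that $k$ exceeds any given constant. In the second case, averaging shows that at most $1.1k$ sets can cover at most a fraction $0.704$.

Create one RN for each set. Draw a uniform element $e$ and an independent uniform $U\in(0,1)$. Put
$$|g_i|^2=\begin{cases}\ln(k/U),&\text{if set }i\text{ contains }e,\\-\ln\big(1-(1-1/k)U\big),&\text{otherwise.}\end{cases}$$
Each $|g_i|^2$ is exponential with mean one. Independent uniform phases make the $g_i$ uncorrelated and $\mathcal{CN}(0,1)$. Let $h\sim\mathcal{CN}(0,kI)$ be independent of these variables, and let $c_i=1/(k\sqrt{\ln k})$.

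Suppose $\mathcal A$ is a partition. Let $i$ be its member containing $e$, and let $j\ne i$ be one of two fixed members of $\mathcal A$. Then
$$F(\mathcal A)\le\frac1{\ln k}+\min\{|h_i|^{-2},F(\{j\})\}\le\frac1{\ln k}+|h_i|^{-1}F(\{j\})^{1/2}.$$
Given $e$, the last two factors are independent, and $|h_i|^{-1}$ has mean $O(k^{-1/2})$. Also $\mathbb EF(\{j\})^{1/2}=O(1)$. Hence $T_p(\mathcal A)\le(1+o(1))/\sqrt{\ln k}$ as $k\to\infty$.

Next consider any active set that covers at most a fraction $0.704$. With probability at least $0.296\cdot0.95>0.28$, the element $e$ is uncovered and $U\le0.95$. Then all its first-hop gains satisfy $|g_i|^2<3$, so $F>1/3$. For $p\le1/4$, this gives $S_p\ge0.01$.

Consequently, when a partition exists and $k$ is large, a $1.09$-approximation returns at most $1.1k$ sets that cover more than a fraction $0.704$. No such family exists in the second case, so checking the output distinguishes the two cases. ■
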